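# THE MINGLING CLOSURE OF A RATIONAL POLYHEDRON IS A POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer rounding (MIR) cuts are the cuts of split disjunctions, and for a rational polyhedron finitely many of them imply all the others. Mingling strengthens MIR with the upper bounds of the variables, and it may be followed by any number of rounding steps. We ask whether these two properties survive.

We show that they do for every rational polyhedron with $n$ nonnegative integer variables, bounded or not, and any number of continuous variables. Up to domination, the mingling inequalities of all aggregated constraints are the cuts of an explicit family of two-term disjunctions. At most $n$ rounding steps are needed, and this bound is attained for every $n\ge2$. The closure is a rational polyhedron whether or not the number of steps is limited. The same holds for the closure of the multi-step MIR inequalities, which can be strictly weaker.

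**Keywords:** Cutting planes, mingling, disjunctive cuts, closures.

## 1. Introduction

Two theorems describe what mixed-integer rounding achieves when it is applied to every aggregation of the constraints of a mixed-integer program. Nemhauser and Wolsey [16] show that the resulting cuts are the split cuts. Cook, Kannan, and Schrijver [6] show that the split closure of a rational polyhedron is a polyhedron.

Atamtürk and Günlük [2] bring upper bounds into MIR through their mingling and two-step mingling inequalities. Atamtürk and Kianfar [3] allow any number of steps, using the multi-step MIR functions of Dash and Günlük [7] and Kianfar and Fathi [13]. These inequalities are given by formulas for a single constraint, and [2] recommends applying them to aggregated constraints as in Marchand and Wolsey [14].

In this paper we determine what is obtained by doing so in all possible ways. We identify the disjunctions behind the formulas (Proposition 1). We then show that the number of rounding steps need not exceed the number of integer variables (Proposition 2), and that the closure of a rational polyhedron is a rational polyhedron (Proposition 3).

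Polyhedrality is known for the closures given by lattice-free sets of bounded max-facet-width [1, 4], multi-branch splits [11], mixing inequalities [8], and aggregations of packing or covering constraints [17]. The closest result involving bounds is that of Dash, Günlük, and Lee [9], who strengthen the right-hand sides of Chvátal–Gomory cuts. These theorems concern other families of cuts, and polyhedrality does not pass from a family to its subfamilies.

Let us now define the closure. Throughout, $P\subseteq\mathbb R^n\times\mathbb R^q$ is a nonempty rational polyhedron whose points $(x,y)$ satisfy $0\le x\le u$. The variables $x_i$, $i\in N:=\{1,\dots,n\}$, are required to be integer, and each $u_i$ is a positive integer or $\infty$. We write $x(S)=\sum_{i\in S}x_i$ and $w^+=\max\{w,0\}$.

Let $P^*$ be the set of affine functions that are nonnegative on $P$. By Farkas' lemma it is a rational polyhedral cone. A *base inequality* is

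$$ax+s\ge b,\qquad\text{where } a\in\mathbb R^n,\ b\in\mathbb R,\ s\in P^*,\ ax+s-b\in P^*. \tag{1}$$

Choose $m\ge0$ and $\alpha_1,\dots,\alpha_m>0$. Starting from $b_0=b$, let

$$\tau_t=\lceil b_{t-1}/\alpha_t\rceil,\qquad b_t=b_{t-1}-(\tau_t-1)\alpha_t,\qquad t=1,\dots,m. \tag{2}$$

We require $b_{t-1}/\alpha_t\notin\mathbb Z$ for $t\ge1$ and $\tau_t\alpha_t\le\alpha_{t-1}$ for $t\ge2$. Put $\beta_m=\gamma_m=b_m$, $\beta_{t-1}=\tau_t\beta_t$, and $\gamma_{t-1}=\tau_t\alpha_t$. The $m$-step MIR function $\mu_0$ is defined by $\mu_m(w)=w$ and

$$\mu_{t-1}(w)=\beta_t\lfloor w/\alpha_t\rfloor+\mu_t\big(\min\{b_t,\ w-\alpha_t\lfloor w/\alpha_t\rfloor\}\big). \tag{3}$$

If $b\ge0$, choose $I^+\subseteq\{i:a_i>b,\ a_i\ge\gamma_0\}$. If $b<0$, let $I^+=\emptyset$. Put $R=N\setminus I^+$ and $U=u(I^+)$. For an integer $0\le k\le U$, let $A(k)$ be the sum of the $k$ largest entries of a list containing $u_i$ copies of $a_i$ for each $i\in I^+$.

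For $j\in R$, let $\pi_j=\mu_0(a_j)$ if $a_j\ge0$ or $I^+=\emptyset$. Otherwise let

$$\pi_j=\mu_0\big(\min\{b,\ a_j+A(k^*)\}\big)-\beta_0k^*, \tag{4}$$

where $k^*$ is the least $k$ with $a_j+A(k)\ge0$, or $k^*=U$ if there is none. The *mingling inequality of depth $m$* is

$$s+\beta_0\,x(I^+)+\sum_{j\in R}\pi_jx_j\ \ge\ \beta_0. \tag{5}$$

Depths 0 and 1 give the mingling and two-step mingling inequalities of [2]. Depth $m$ gives the $(m+1)$-step mingling inequality of [3] or, if $I^+=\emptyset$, the $m$-step MIR inequality. The symmetric inequalities of [2] are also included: they are (5) for the base inequality $-ax+s'\ge-b$, where $s'=ax+s-b$.

Let $M_m(P)$ be the set of points of $P$ that satisfy every inequality (5) of depth at most $m$, for every base inequality, after complementing any set of bounded variables. Let $M^\circ_m(P)$ be defined in the same way with $I^+=\emptyset$ only. We write $m=\infty$ when the depth is unrestricted. Thus $M_1^\circ(P)$ is the MIR closure, and $M_1(P)$ is the closure of all the inequalities of [2].

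Section 2 illustrates the disjunctions on a small set, and Section 3 gives them in general. Section 4 bounds the depth and Section 5 proves polyhedrality. In Section 6 we compare the closures, and we end with some remarks in Section 7.

## 2. A simple set

Consider

$$4x_1+2x_2-8x_3+s\ge1,\qquad x\in\{0,1\}^3,\ s\ge0. \tag{6}$$

With $I^+=\{1,2\}$ and $z=x_1+x_2-2x_3$, the mingling inequality of depth 0 is

$$s+z-2x_3\ge1. \tag{7}$$

Start from the split $z\ge1\ \vee\ z\le0$ and tighten each side using integrality and the bounds. If $z\ge1$, then $x_3=0$. If $z\le0$, then $x_1\le x_3$ and $x_2\le x_3$.

On the first side, (7) follows from $s\ge0$. On the second side, it is the sum of (6), $-z\ge0$, and $2(x_3-x_1)\ge0$. So (7) is a cut of the tightened split. In Section 6 we show that multi-step MIR inequalities do not imply it, even with aggregation and complementing.

## 3. Mingling disjunctions

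There are finitely many ways to complement the variables. In Sections 3–5 we fix one of them.

### 3.1. The disjunctions and their cuts

Let $I^+\subseteq N$, $R=N\setminus I^+$, and $U=u(I^+)$. Choose integers $0\le k_j\le U$ for $j\in R$, and let $\bar J=\{j\in R:k_j=U\}$. For $S\subseteq I^+$ define

$$g_S(x)=x(S)-\sum_{j\in R}\min\{k_j,u(S)\}\,x_j,\qquad z=g_{I^+}.$$

Let

$$V_1=\{v\in\mathbb R^n:\ v_i=0\ (i\in I^+),\ \ v_j\ge0\ (j\in R\setminus\bar J)\},\qquad V_t=V_1\cap\mathbb R^n_+\ \ (t\ge2).$$

For $t=1,\dots,m$ choose a *link*, consisting of an integer $\tau_t\ge1$ and an integral vector $v^t\in V_t$. If $I^+=\emptyset$, we allow $\tau_1$ to be any integer. Put

$$\eta_0=z-1,\qquad \eta_t=\tau_t\eta_{t-1}+v^tx. \tag{8}$$

These data define a *mingling disjunction* $D$ of depth $m$, whose two terms are

- (i) $\eta_m\ge0$, together with $x_j=0$ for $j\in\bar J$ if $m=0$;
- (ii) $g_S\le0$ for all $S\subseteq I^+$, and $\eta_t\le-1$ for $t=1,\dots,m$.

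The disjunctions with $I^+=\emptyset$ and $m=1$ are the splits.

**Lemma 1.** *Every integral $x$ with $0\le x\le u$ satisfies (i) or (ii). If $I^+=\emptyset$, this holds for every integral $x\ge0$.*

*Proof.* Suppose that (i) fails. Since $\eta_t\ge\tau_t\eta_{t-1}$ for $t\ge2$, the integers $\eta_1(x),\dots,\eta_m(x)$ are negative. This settles the case $I^+=\emptyset$.

Otherwise, either $x_j\ge1$ for some $j\in\bar J$, or $\eta_0(x)<0$. In both cases $z(x)\le0$. Now let $S\subseteq I^+$. If $x_j\ge1$ for some $j$ with $k_j\ge u(S)$, then $g_S(x)\le x(S)-u(S)\le0$. If there is no such $j$, then $g_S(x)\le z(x)\le0$. □

Following Balas [5], we call an affine function $c$ a *cut of $D$* if

$$c=\sigma+r\eta_m+\rho x=\sigma'-\sum_{S\subseteq I^+}\lambda_Sg_S-\sum_{t=1}^m d_t(\eta_t+1) \tag{9}$$

for some $\sigma,\sigma'\in P^*$, $\rho\in V_{m+1}$, and $r,\lambda,d\ge0$. The cuts of $D$ form a rational polyhedral cone $\mathcal C(D)\supseteq P^*$. By Lemma 1 they are nonnegative at the mixed-integer points of $P$. If both terms meet $P$, then by Farkas' lemma they are exactly the affine functions that are nonnegative on both intersections.

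**Lemma 2.** *If $d_t=0$ for some $t$ in (9), then $c$ is a cut of a disjunction of depth $m-1$ with the same set $I^+$.*

*Proof.* If $t<m$, replace links $t$ and $t+1$ by the single link $(\tau_{t+1}\tau_t,\ \tau_{t+1}v^t+v^{t+1})$. This deletes $\eta_t$ and preserves the other functions.

If $t=m=1$ and $I^+=\emptyset$, then $c=\sigma'\in P^*$. In the remaining cases with $t=m$, use

$$r\eta_m+\rho x=r\tau_m\eta_{m-1}+(rv^m+\rho)x,$$

where $r\tau_m\ge0$ and $rv^m+\rho\in V_m$. □

### 3.2. Equivalence with mingling inequalities

We first express the coefficients of (5) as minima. For $I^+=\emptyset$, the minimization corresponds to the choice of rounding directions in the derivations of [7, 13].

**Lemma 3.** *For $j\in R$,*

$$\pi_j=\min\Big\{\sum_{t=1}^m\beta_tv_t+\rho-\beta_0k\ :\ a_j+A(k)\le\sum_{t=1}^m\alpha_tv_t+\rho\Big\}. \tag{10}$$

*Here $k,v_1,\dots,v_m$ are integers, $\rho$ is real, and $0\le k\le U$. The numbers $v_1,\dots,v_m,\rho$ are nonnegative, except that the first of them is unrestricted in sign when $k=U$.*

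*Proof.* By backward induction in (3), each $\mu_t$ is nondecreasing and satisfies $\mu_t(0)=0$, $\mu_t(b_t)=\beta_t$, and $\mu_t(w+\gamma_t)=\mu_t(w)+\beta_t$.

Suppose that $\beta_t\ge0$, and let $(w_k)$ be an increasing sequence with increments at least $\gamma_t$. Then $\phi(k)=\mu_t(w_k^+)-\beta_tk$ is nonincreasing on the indices with $w_k<0$ and nondecreasing on those with $w_k\ge0$. Hence, if $w_{k^*-1}<0\le w_{k^*}$,

$$\min_k\phi(k)=\min\{\beta_t,\mu_t(w_{k^*})\}-\beta_tk^*=\mu_t(\min\{b_t,w_{k^*}\})-\beta_tk^*. \tag{11}$$

For $t\ge1$ we have $\beta_t>0$ and $\alpha_t\ge\gamma_t$. Taking $w_k=w+k\alpha_t$ in (11) gives

$$\mu_{t-1}(w)=\min_{v\in\mathbb Z}\big\{\beta_tv+\mu_t\big((w-\alpha_tv)^+\big)\big\}.$$

Restricting this minimum to $v\ge0$ gives $\mu_{t-1}(w^+)$. Indeed, for $w\ge0$ the minimum is attained at $\lfloor w/\alpha_t\rfloor$ or the next integer, and for $w<0$ the restricted minimum is 0.

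Now let $w_k=a_j+A(k)$. Applying these formulas repeatedly, we find that the minimum in (10) for fixed $k$ is $\mu_0(w_k^+)-\beta_0k$ if $k<U$, and $\mu_0(w_k)-\beta_0k$ if $k=U$. This proves the lemma for $I^+=\emptyset$.

Otherwise $\beta_0\ge0$, and the increments of $(w_k)$ are positive and at least $\gamma_0$. If $a_j\ge0$, then $k=0$ is optimal. If all $w_k$ are negative, then $U<\infty$ and $k=U$ is optimal. In the remaining case (11) applies. In each case the value is $\pi_j$. □

Next we translate the multipliers of (9) into rounding parameters. Given $D$, $r$, and $d$, put

$$\gamma_m=r,\quad \alpha_t=\gamma_t+d_t,\quad \gamma_{t-1}=\tau_t\alpha_t,\quad \beta_t=r\tau_{t+1}\cdots\tau_m,\quad b_t=\gamma_t-\sum_{l>t}d_l. \tag{12}$$

Then $b_m=r$ and $b_{t-1}=(\tau_t-1)\alpha_t+b_t$. By (8), $(\gamma_t+d_t)\eta_t=\gamma_{t-1}\eta_{t-1}+\alpha_tv^tx$. Repeated substitution yields

$$r\eta_m=\beta_0(z-1)+\sum_t\beta_tv^tx, \tag{13}$$

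$$r\eta_m+\sum_td_t(\eta_t+1)=\gamma_0z+\sum_t\alpha_tv^tx-b_0. \tag{14}$$

Furthermore, if $\lambda\ge0$ and $a_i=\gamma_0+\sum_{S\ni i}\lambda_S$ for $i\in I^+$, then

$$A(k)\le\gamma_0k+\sum_S\lambda_S\min\{k,u(S)\}, \tag{15}$$

because at most $\min\{k,u(S)\}$ of the $k$ selected entries have their index in $S$. The right-hand side of (15) at $k=k_j$ is the negative of the coefficient of $x_j$ in $\gamma_0z+\sum_S\lambda_Sg_S$.

**Proposition 1.** *(a) Every mingling inequality of depth $m$ has the form $c\ge0$, where $c$ is a cut of a disjunction of depth $m$ with the same set $I^+$.*

*(b) If $c$ is a cut of a disjunction of depth $m$ with set $I^+$, then $c\ge0$ is implied on $P$ by one mingling inequality of depth at most $m$ that uses a subset of $I^+$.*

*Proof.* (a) If $m=0$ and $I^+=\emptyset$, then (5) is the base inequality and there is nothing to prove. Otherwise take $\tau_t$ from (2), and put $r=b_m\ge0$ and $d_t=\alpha_t-\gamma_t\ge0$. Then (12) returns the parameters of the inequality.

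For each $j\in R$ take a minimizer $(k_j,v_j^1,\dots,v_j^m,\rho_j)$ of (10). These define a disjunction $D$ and a vector $\rho\in V_{m+1}$. By (13), inequality (5) reads $c:=s+r\eta_m+\rho x\ge0$.

Number $I^+$ as $\{1,\dots,h\}$ with $a_1\ge\dots\ge a_h$. Let $\lambda_{\{1,\dots,i\}}=a_i-a_{i+1}$ for $i<h$, let $\lambda_{I^+}=a_h-\gamma_0$ if $h\ge1$, and let the other $\lambda_S$ be zero. Then (15) holds with equality. By (14),

$$c+\sum_S\lambda_Sg_S+\sum_td_t(\eta_t+1)=s-b+\sum_{i\in I^+}a_ix_i+\sum_{j\in R}\Big(\sum_t\alpha_tv^t_j+\rho_j-A(k_j)\Big)x_j.$$

The coefficient of each $x_j$ in the last sum is at least $a_j$. So this function belongs to $P^*$, and $c\in\mathcal C(D)$.

(b) If $m\ge1$ and $r=0$, then $c\in P^*$. By Lemma 2 we may therefore assume that either $m=0$, or $r>0$ and $d_m>0$. Define the parameters by (12), and put

$$s=\sigma,\qquad b=b_0,\qquad ax=\gamma_0z+\sum_S\lambda_Sg_S+\sum_t\alpha_tv^tx+\rho x.$$

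By (9) and (14), $ax+s-b=\sigma'$, so $ax+s\ge b$ is a base inequality.

Suppose that $m\ge1$. For $t\ge1$ we have $0<r\le b_t\le\alpha_t-d_m<\alpha_t$ and $\gamma_t\le\alpha_t$. Hence (2) and the requirements following it hold. If $I^+\ne\emptyset$, then also $a_i\ge\gamma_0>b>0$ for $i\in I^+$. Thus (5) is defined.

By (15), $(k_j,v^1_j,\dots,v^m_j,\rho_j)$ is feasible in (10). By (13), its objective value is the coefficient of $x_j$ in $c-s$, so this coefficient is at least $\pi_j$. The remaining terms of $c\ge0$ agree with (5). Since $x\ge0$, inequality (5) implies $c\ge0$.

Suppose that $m=0$, so that $b=\gamma_0=r\ge0$. We use the set $I'=\{i\in I^+:a_i>b\}$, which contains every $S$ with $\lambda_S>0$. Each $i\in I^+\setminus I'$ receives the coefficient $a_i=b$, as it does in $c-s$. For $j\in R$ let

$$k_j'=\min\{k_j,u(I')\},\qquad \rho_j'=\rho_j-b(k_j-k_j').$$

If $k_j'<u(I')$, then $\rho_j'=\rho_j\ge0$. By (15) applied to $I'$, the pair $(k_j',\rho_j')$ is feasible in (10). Its value is $\rho_j-bk_j$, the coefficient of $x_j$ in $c-s$, and we conclude as before. □

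**Remark 1.** By Gale's supply–demand theorem [12], a vector $x\ge0$ satisfies all the inequalities $g_S\le0$ if and only if there are $w_{ij}\ge0$, $i\in I^+$, $j\in R$, with

$$\sum_jw_{ij}=x_i,\qquad \sum_iw_{ij}\le k_jx_j,\qquad w_{ij}\le u_ix_j\ \text{ if } u_i<\infty.$$

Hence the cuts of a given disjunction, over all aggregations, can be separated with one linear program of polynomial size.

## 4. The number of rounding steps

By Lemma 2, a link is needed only if its multiplier is positive. This allows a Carathéodory argument.

**Proposition 2.** $M_\infty(P)=M_n(P)$ *and* $M^\circ_\infty(P)=M^\circ_n(P)$.

*Proof.* Let $c\notin P^*$ be a cut. Keeping $I^+$ fixed, choose a representation (9) of least depth $m$. By Proposition 1 it suffices to show that $m\le n$.

If $m>n$, the linear parts of $\eta_1,\dots,\eta_m$ are linearly dependent. So there is $\theta\ne0$ for which $\sum_t\theta_t(\eta_t+1)$ is a constant $\kappa$. Choose the sign of $\theta$ so that $\kappa\ge0$, and so that $\theta$ has a negative entry if $\kappa=0$.

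Suppose that $\theta$ has a negative entry. Take $\varepsilon\ge0$ such that $d+\varepsilon\theta$ is nonnegative and has a zero entry. Replacing $d$ by $d+\varepsilon\theta$ and $\sigma'$ by $\sigma'+\varepsilon\kappa$ preserves (9). Lemma 2 then contradicts the choice of $m$.

Hence $\theta\ge0$ and $\kappa>0$. For $t\ge1$ we can write $\eta_m=T_t\eta_t+w^tx$ with $T_t\ge1$ and $w^t\ge0$. Since $\kappa>0$, some integer $\eta_t(0)$ is nonnegative, and so $\eta_m(0)\ge0$. Moreover, the linear part of $(\sum_t\theta_t/T_t)\,\eta_m$ is $\sum_t\theta_tw^t/T_t\ge0$. Therefore $\eta_m\in P^*$, and $c=\sigma+r\eta_m+\rho x\in P^*$, a contradiction. □

## 5. Polyhedrality

There are infinitely many disjunctions of each positive depth, even for 0-1 variables. Moreover, (9) contains products of real multipliers and integer data. We handle these by bounding the integer data one level at a time.

### 5.1. Reducing one level

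The next lemma subtracts an integral recession direction, as in Meyer's theorem [15] and in the treatment of the MIR closure by Dash, Günlük, and Lodi [10]. Here the subtracted part need not be valid for $P$, and the later links must remain integral.

**Lemma 4.** *Let $W$ be a rational polyhedron, and let $L$ be a rational linear map from its ambient space to the affine functions of $x$. Let $G$ be a rational polyhedral cone of affine functions of $x$. There is a finite set $W_0$ of integral points of $W$ with the following property.*

*Let $w\in W$ be integral, let $\eta_t=Lw$, and let $\eta_l=\tau_l\eta_{l-1}+v^lx$ for $t<l\le m$. Here the $\tau_l$ are positive integers, and the vectors $v^l\in\mathbb Z^n_+$ vanish on a given set $I^+$. Suppose that*

$$c=\sigma+r\eta_m=\sigma'-g-\sum_{l=t}^md_l(\eta_l+1) \tag{16}$$

*with $\sigma,\sigma'\in P^*$, $g\in G$, $r>0$, and $d\ge0$. Then $c=\bar c+\tilde c$, where $\bar c$ has a representation of the same kind with the same $t$ and $m$ and with $w\in W_0$, and*

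$$\tilde c\in\big(P^*+L(\operatorname{rec}W)\big)\cap\big(P^*-G\big). \tag{17}$$

*Proof.* Let $Q$ be the set of tuples $(w,p,e,\sigma,g)$ in which $e$ is an affine function of $x$ with all coefficients, including the constant, in $[0,1]$, and

$$w\in W,\quad p\in\mathbb R^n_+,\quad \sigma\in P^*,\quad g\in G,\quad \sigma+Lw+px+e+g\in P^*.$$

This is a rational polyhedron that depends only on $P$, $W$, $L$, and $G$. Write it as the sum of a polytope and a cone with finitely many integral generators. By rounding down the multipliers of these generators, we obtain a bounded set $B\subseteq Q$ such that every point of $Q$ is the sum of a point of $B$ and an integral point of $\operatorname{rec}Q$. Let $W_0$ be the set of integral $w$-components of points of $B$.

Now consider (16). Let $\alpha_m=r+d_m$ and $\alpha_l=\tau_{l+1}\alpha_{l+1}+d_l$ for $t\le l<m$. Scale $c$ so that $\alpha_t=1$.

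Suppose that $v^l_j\ge\tau_l$ for some $l\ge t+2$. Decrease $v^l_j$ by $\tau_l$ and increase $v^{l-1}_j$ by one. Among the functions $\eta_t,\dots,\eta_m$, only $\eta_{l-1}$ changes, and it increases by $x_j$. So (16) still holds once $d_{l-1}x_j$ is added to $\sigma'$. Carrying in this way for $l=m,m-1,\dots,t+2$, we may assume that $v^l_j\le\tau_l-1$ for all $l\ge t+2$.

As in (14),

$$r\eta_m+\sum_{l\ge t}d_l(\eta_l+1)=Lw+px+e, \tag{18}$$

where $p=\alpha_{t+1}v^{t+1}$ (or $p=0$ if $m=t$) and

$$e=\sum_{l\ge t+2}\alpha_lv^lx+\sum_{l\ge t}d_l.$$

The coefficients of $e$ lie in $[0,1]$, because $\alpha_l(\tau_l-1)\le\alpha_{l-1}-\alpha_l$ and $\sum_{l\ge t}d_l\le\alpha_t$. By (16) and (18), $(w,p,e,\sigma,g)\in Q$. Decompose this point as

$$(\bar w,\bar p,e,\bar\sigma,\bar g)+(\tilde w,\tilde p,0,\tilde\sigma,\tilde g),$$

where the first tuple is in $B$ and the second is an integral point of $\operatorname{rec}Q$. The $e$-component of the second tuple vanishes since $e$ is bounded on $Q$. We have $\bar w\in W_0$ and $0\le\tilde p\le p$.

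Replace $w$ by $\bar w$ and, if $m>t$, replace $v^{t+1}$ by the integral vector $\bar v=v^{t+1}-\tau_{t+1}\tilde p$. Since $\tau_{t+1}\alpha_{t+1}\le1$,

$$\alpha_{t+1}\bar v\ge p-\tilde p=\bar p\ge0.$$

Thus $\bar v\ge0$, and $\bar v$ vanishes on $I^+$. Keep all other links, call the resulting functions $\bar\eta_l$, and put $\bar c=\bar\sigma+r\bar\eta_m$. By (18) for the new data, the function

$$\bar c+\bar g+\sum_{l\ge t}d_l(\bar\eta_l+1)$$

equals $\bar\sigma+L\bar w+\bar px+e+\bar g$ plus a nonnegative combination of the $x_j$. It therefore lies in $P^*$, and $\bar c$ has the required form.

Finally, let $\beta=r\tau_{t+1}\cdots\tau_m$, so that $0<\beta\le\alpha_t=1$. Then

$$\begin{aligned}c-\bar c&=\tilde\sigma+\beta(L\tilde w+\tilde px)\\&=(1-\beta)\tilde\sigma+\beta(\tilde\sigma+L\tilde w+\tilde px+\tilde g)-\beta\tilde g.\end{aligned}$$

The first expression lies in $P^*+L(\operatorname{rec}W)$ and the second in $P^*-G$. □

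### 5.2. A finite family of disjunctions

**Proposition 3.** *For every nonempty rational polyhedron $P$ on which $0\le x\le u$, and every $m\in\{0,1,\dots,\infty\}$, the sets $M_m(P)$ and $M_m^\circ(P)$ are rational polyhedra.*

*Proof.* By Proposition 2 we may assume that $m$ is finite. We construct finite families $\mathcal F_t$ of disjunctions of depth $t$ such that every cut of depth $m$ is a sum of cuts of members of $\mathcal F_0\cup\dots\cup\mathcal F_m$.

*Level 0.* Put into $\mathcal F_0$ the finitely many disjunctions of depth 0 with $U<\infty$.

Consider a cut (9) of a disjunction of any depth with $U=\infty$. Then $\bar J=\emptyset$, so all $v^t$ are nonnegative and $\rho x$ can be absorbed into $\sigma$. We may assume that $r>0$, since otherwise $c\in P^*$. Let

$$F=\{i\in I^+:u_i<\infty\},\qquad \hat k_j=\min\{k_j,u(F)\},\qquad H=\{j\in R:\hat k_j=u(F)\}.$$

There are finitely many possibilities for $(I^+,\hat k)$, and this pair determines the functions $g_S$, $S\subseteq F$. Let $G$ be the cone they generate.

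For $S\not\subseteq F$ we have $g_S=(\eta_0+1)-x(I^+\setminus S)$. After absorbing the multiples of $x(I^+\setminus S)$ into $\sigma'$, representation (9) takes the form (16) with $t=0$,

$$W=\{(1,k):k_j=\hat k_j\ (j\in R\setminus H),\ \ k_j\ge u(F)\ (j\in H)\},$$

and $L(w_0,k)=w_0(x(I^+)-1)-\sum_{j\in R}k_jx_j$.

Add to $\mathcal F_0$ the disjunctions of depth 0 given by the points of $W_0$. Lemma 4 gives $c=\bar c+\tilde c$, where $\bar c$ is a cut of a disjunction of the same depth that extends one of them.

The cone $L(\operatorname{rec}W)$ consists of the nonpositive combinations of $x_j$, $j\in H$. Consider the disjunction of depth 0 with the set $F$ in place of $I^+$, and with the vector $\hat k$ extended by zeros. It belongs to $\mathcal F_0$, and its set $\bar J$ contains $H$. By (17), $\tilde c$ is a cut of this disjunction, with $r=0$.

*Level $t\ge1$.* For each $D'\in\mathcal F_{t-1}$, apply Lemma 4 with

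$$W=\{(\tau,v):\tau\ge1,\ v\in V_t\},\qquad L(\tau,v)=\tau\eta_{t-1}+vx,$$

and with the cone $G$ generated by the functions $g_S$ and $\eta_l+1$, $1\le l<t$, of $D'$. If $t=1$ and $I^+=\emptyset$, omit the condition $\tau\ge1$. Put into $\mathcal F_t$ the extensions of $D'$ by the links in $W_0$.

Comparison with (9) shows that the cone in (17) lies in $\mathcal C(D')$. In the exceptional case this holds because $G=\{0\}$.

Let $c\notin P^*$ be a cut of a disjunction of depth $m\ge t$ that extends $D'$. Then $\rho\ge0$ and $r>0$, so $c$ has the form (16). By Lemma 4, it is the sum of a cut of $D'$ and a cut of a disjunction of depth $m$ that extends a member of $\mathcal F_t$.

Applying these reductions for $t=0,1,\dots,m$ gives the desired sum. Each cone $\mathcal C(D)$ has finitely many rational generators, and there are finitely many complementations. By Proposition 1, $M_m(P)$ is a rational polyhedron. If $I^+=\emptyset$, all disjunctions produced by the reductions have $I^+=\emptyset$, which proves the statement for $M_m^\circ(P)$. □

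## 6. Comparison of the closures

In this section we show that mingling is not subsumed by multi-step MIR, and that Proposition 2 is sharp. Both examples have the form

$$P=\{(x,y)\in\mathbb R^n\times\mathbb R:\ 0\le x\le u,\ y\ge f_1(x),\ y\ge f_2(x)\} \tag{19}$$

with rational affine functions $f_1,f_2$. With $s=y-f_1$, this is the linear relaxation of a mixed-integer knapsack set.

**Lemma 5.** *Let $T_1,T_2$ be finite nonempty sets of integral points of the box $0\le x\le u$ whose union affinely spans $\mathbb R^n$. Suppose that $f_1=0>f_2$ on $T_1$ and $f_2=0>f_1$ on $T_2$. If $y\ge0$ is valid for $M_m(P)$ or $M^\circ_m(P)$, then $y$ is a cut of a single disjunction of the corresponding family.*

*In any representation (9) of $y$, the functions $f=y-\sigma$ and $f'=y-\sigma'$ can be labelled $h_1,h_2$ so that $f_i-h_i$ is nonnegative on the box and vanishes on the smallest face of the box containing $T_i$.*

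*Proof.* By the proof of Proposition 3 and Farkas' lemma, $y$ is a finite sum of cuts. Each summand is nonnegative at the feasible points $(x,0)$, $x\in T_1\cup T_2$, and hence vanishes there. So each summand is a multiple of $y$, and one of the multiples is positive.

The functions $f,f'$ depend only on $x$, and both are at most $\max\{f_1,f_2\}$ on the box. By Lemma 1, $\max\{f,f'\}\ge0$ at its integral points. Thus one of them vanishes at each point of $T_1\cup T_2$.

Neither can vanish at a point of $T_1$ and also at a point of $T_2$, since both $f_1$ and $f_2$ are negative at the midpoint. So one of them, $h_1$, vanishes on $T_1$, and the other, $h_2$, vanishes on $T_2$.

Near the barycenter of $T_i$ we have $\max\{f_1,f_2\}=f_i$. The affine function $f_i-h_i$ therefore has a local minimum over the box at that barycenter, with value 0. The claim follows. □

### 6.1. Multi-step MIR inequalities

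**Proposition 4.** *For the linear relaxation $P$ of (6), the mingling inequality (7) is not valid for $M^\circ_\infty(P)$.*

*Proof.* Let $f_1=x_1+x_2-4x_3-1$, $f_2=4x_3-3x_1-x_2$, and $y=s+f_1$. Then $P$ has the form (19), and (7) reads $y\ge0$.

Suppose that it is valid for $M^\circ_\infty(P)$. Lemma 5, with $T_1=\{(1,0,0),(0,1,0)\}$ and $T_2=\{(0,0,0),(1,1,1)\}$, gives $h_2=f_2$ and $h_1=f_1-\kappa x_3$ for some $\kappa\ge0$. Both functions are negative at $(1,2,1)$ and at $(1,-1,0)$.

Whichever variables are complemented, one of these two points is nonnegative in the new variables. Since $I^+=\emptyset$, Lemma 1 gives $\max\{h_1,h_2\}\ge0$ at that point, a contradiction. □

### 6.2. Inequalities of smaller depth

The next example is an instance of the simple set behind the $n$-step MIR inequality [13].

**Proposition 5.** *For every $n\ge2$ there is a rational polyhedron $P$ with $n$ integer variables such that some inequality valid for $M^\circ_n(P)$ is not valid for $M_{n-1}(P)$.*

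*Proof.* Let all $u_i=\infty$. Put $\xi_0=-1$ and $\xi_t=2\xi_{t-1}+x_t$, so that $\xi_n=\sum_t2^{n-t}x_t-2^n$. For a rational vector $\delta>0$, to be chosen later, define $P$ by (19) with

$$f_1=\xi_n,\qquad f_2=-\sum_{t=1}^n\delta_t(\xi_t+1).$$

Then $y$ is a cut of depth $n$ with $I^+=\emptyset$.

Let $T_2=\{\mathbf 1\}$ and $T_1=\{p^1,\dots,p^n\}$, where $p^t=(1,\dots,1,2,0,\dots,0)$ has its 2 in position $t$. We have $\xi_l(\mathbf 1)=-1$ for all $l$. Also, $\xi_l(p^t)$ is $-1$ for $l<t$ and $0$ for $l\ge t$. So the hypotheses of Lemma 5 hold, and both barycenters are interior to the box.

Choose a representation (9) of $y$ of least depth $m$. By Lemma 5 it suffices to show that $m\ge n$, and we have $\{f,f'\}=\{f_1,f_2\}$. In particular $f'\ne0$, which excludes the case $m=0$, $I^+=\emptyset$. Hence $\rho\ge0$, and after absorbing $\rho x$ into $\sigma$ we may assume that $f=r\eta_m$. By Lemma 2, all $d_t$ are positive.

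Consider an integral $x\ge0$ with $f(x)<0=f'(x)$. It satisfies (ii), and every inequality with a positive multiplier is tight. Thus $\eta_t(x)=-1$ for $1\le t\le m$. If $m=0$, then $0=g_S(x)\le z(x)\le0$ for some $S\ne\emptyset$. In either case $\eta_m(x)=-1$.

If $f=f_2$, this observation gives $f_2(p^t)=-r$ for all $t$, contrary to $f_2(p^t)=-\sum_{l\ge t}\delta_l$. So $f=f_1$, and the observation at $\mathbf 1$ gives $r=1$ and $\eta_m=\xi_n$. For $i\in I^+$, the coefficient of $x_i$ in $\eta_m$ would be $-\eta_m(0)=2^n$. Therefore $I^+=\emptyset$.

For $1\le t\le m$, write $\xi_n=T\eta_t+vx$ with an integer $T\ge1$ and $v\in\mathbb Z^n_+$. Evaluation at $0$ shows that $T$ divides $2^n$, and evaluation at $\mathbf 1$ gives $\sum_jv_j=T-1$. So each $\eta_t$ belongs to a finite list that does not depend on $\delta$. Finally, $f'=f_2$ means that

$$\sum_{t=1}^n\delta_t(\xi_t+1)=\sum_{t=1}^md_t(\eta_t+1).$$

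The functions $\xi_1+1,\dots,\xi_n+1$ are linearly independent. Hence $m<n$ is possible only if $\delta$ lies in a fixed finite union of proper subspaces. Choose $\delta$ outside this union. □

## 7. Final remarks

Since $M_\infty(P)$ is a rational polyhedron, the closure operation can be repeated, and every round gives a rational polyhedron. Proposition 1 and Remark 1 also allow mingling cuts to be generated without first choosing an aggregation: one chooses the integer data of a disjunction, and a linear program supplies the aggregation and the rounding parameters.

The proof of Proposition 3 gives no practical bound on the number of disjunctions needed. We have not determined the complexity of separating over the closures.
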